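# A Short Proof of the Structure Theorem for the Projection onto a Finitely Generated Cone

Claude

*Autonomous unpublished manuscript*

## Abstract

A theorem of Ujvári describes the linear parts of the projection onto a finitely generated cone $K\subseteq\mathbb R^m$ in terms of the faces of $K$. We give a short proof of the whole theorem. The optimality condition for a nearest point is applied twice: to $K$, which shows that the parts cover the space, and to $K-F$ for a face $F$, which shows that they are full-dimensional. The rest is linear algebra. Relative interiors, the Weyl–Minkowski theorem and the continuity of the projection are not used, and no result on the duality of faces is assumed.

**Keywords:** projection map, finitely generated cone, complementary face

## 1 Introduction

The projection onto a subspace is given by one matrix. The projection onto a finitely generated cone is given by finitely many, one for each face. A precise form of this statement is the main theorem of Ujvári [13], and our aim is to derive it directly from the definitions.

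For a real $m$ by $n$ matrix $A$, write $\operatorname{Im}A$ for its range and
$$\operatorname{Im}_+A:=\{Ax: 0\le x\in\mathbb R^n\}$$
for the *finitely generated cone* spanned by its columns. The point of a closed convex cone $K$ nearest to $y$ is denoted by $p_K(y)$. For a subspace $L$, the matrix of the orthogonal projection onto $L$ is $P_L$. The linear hull of a set $S$ is $\operatorname{lin}S$, and the *dual* of a convex cone $K$ is
$$K^*:=\{g: g^Tk\ge 0\ \ (k\in K)\}.$$

A *face* of $K$, written $F\triangleleft K$, is a nonempty convex set $F\subseteq K$ such that
$$k,k'\in K,\quad 0<\varepsilon<1,\quad \varepsilon k+(1-\varepsilon)k'\in F\quad\Longrightarrow\quad k,k'\in F.$$
If some linear functions are nonnegative on a convex cone, then their common zeros in the cone clearly form a face. Thus $K\cap\{g\}^\perp$ is a face of $K$ for $g\in K^*$, and the *complementary face*
$$F^\Delta:=F^\perp\cap K^*$$
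is a face of $K^*$. A *basis* of $F$ is a matrix whose columns lie in $F$ and form a basis of $\operatorname{lin}F$.

As in [13], a *polyhedral partition* of $\mathbb R^m$ is a finite cover by closed convex sets whose interiors are nonempty and pairwise disjoint. (Such sets are automatically polyhedra; see Section 3.)

**Theorem 1.1** ([13], Theorem 1.1). *Let $A\in\mathbb R^{m\times n}$ and $K=\operatorname{Im}_+A$.*

a) *The family $\{F-F^\Delta:F\triangleleft K\}$ is a polyhedral partition of $\mathbb R^m$. For each face $F$, exactly one matrix $P_F\in\mathbb R^{m\times m}$ satisfies*
$$p_K(f-g)=P_F(f-g)\qquad(f\in F,\ g\in F^\Delta).$$

b) *If $B$ is a basis of the face $F$, then $P_F=P_{\operatorname{Im}B}$. In particular, $P_F$ is symmetric, idempotent and positive semidefinite.*

c) *The map $F\mapsto P_F$ is a bijection from the set of faces onto $\{P_F:F\triangleleft K\}$. Two faces satisfy $F_1\subseteq F_2$ exactly when $P_{F_2}-P_{F_1}$ is positive semidefinite.*

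d) *For $F\triangleleft K$, let $P^*_{F^\Delta}$ be the matrix defined as in a) for the cone $K^*$ and its face $F^\Delta$. Then*
$$P_FP^*_{F^\Delta}=0,\qquad P_F+P^*_{F^\Delta}=I.$$

The partition itself is classical. It appears in McMullen [8, Lemma 3], and for general polyhedra it is the normal manifold of Robinson [11]. (See [5, Theorem 2] for simplicial cones, and [3, Section 2] for a pointwise form of b) that holds for all closed convex cones.)

The proof in [13] first studies the preimages under $p_K$ of the relative interiors of the faces. It shows that $p_K$ is additive and positively homogeneous on each of them, constructs a linear extension, and passes to the closure by continuity. The shortest earlier route we know is the one in Amelunxen and Lotz [1, Section 2.1], which obtains the same preimages from Moreau's decomposition [9]. Both routes rest on two further pieces of theory:

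- the partition of a convex set into the relative interiors of its faces;
- the duality of faces, namely $(F^\Delta)^\Delta=F$ and $\dim F+\dim F^\Delta=m$.

The dimension formula is derived in [13] from descriptions of $K$ and its faces by inequalities, and in [6, Section 1.2] from maximal chains of faces. In [1], where faces are exposed by definition, the duality is stated with the remark that it can be deduced from the bipolar theorem.

We dispense with the first piece altogether. We work with the closed cones $F-F^\Delta$ from the start and tell them apart by their matrices, using the familiar fact that a linear map is determined by its values on an open set. The second piece takes a few lines (Lemma 2.3), and comes from the same lemma that shows that the cones cover the space.

The lemmas below are known facts; the contribution is the shorter path to the theorem. Lemma 2.1 is Moreau's decomposition together with the usual least squares derivation of Farkas' lemma (see [4]). The identity $(F^\Delta)^*=K-F$ behind Lemma 2.3 occurs, for another purpose, in the proof of [1, Proposition 2.5].

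Section 2 contains the proof. The only fact about cones it takes for granted is the one needed to define $p_K$: nearest points in finitely generated cones exist. Section 3 supplies a proof of this fact too.

## 2 Proof of the main theorem

We need three lemmas. The first one will be used for more than one cone.

**Lemma 2.1.** *Let $K\subseteq\mathbb R^m$ be any finitely generated cone. Every $y\in\mathbb R^m$ can be written as*
$$y=k-g,\qquad k\in K,\quad g\in K^*,\quad k^Tg=0.\tag{1}$$
*Whenever (1) holds, $p_K(y)=k$ and $p_{K^*}(-y)=g$. Moreover, $K^{**}=K$.*

*Proof.* Let $k$ be a point of $K$ nearest to $y$, and put $g:=k-y$. If $z\in K$ or $z=-k$, then $k+tz\in K$ for $0<t<1$, so $\|g+tz\|^2\ge\|g\|^2$. Expanding, dividing by $t$ and letting $t\to0$ gives $g^Tz\ge0$. Hence $g\in K^*$, and the choices $z=\pm k$ give $k^Tg=0$.

If (1) holds, then
$$\|z-y\|^2=\|z-k\|^2+2g^Tz+\|g\|^2,$$
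so $z=k$ is the unique minimizer of the left side over $K$. Exchanging $k$ with $g$ and $K$ with $K^*$ gives $p_{K^*}(-y)=g$.

Finally, $K\subseteq K^{**}$ by definition. If $y\in K^{**}$, then (1) gives $0\le g^Ty=-\|g\|^2$, so $y=k\in K$. $\square$

From now on $K=\operatorname{Im}_+A$. The second lemma only unpacks the definition of a face.

**Lemma 2.2.** *Every face $F$ of $K$ satisfies*
$$k,k'\in K,\quad k+k'\in F\quad\Longrightarrow\quad k\in F.\tag{2}$$
*It is the cone generated by the columns of $A$ lying in it, and*
$$F=K\cap\operatorname{lin}F.\tag{3}$$

*Proof.* For $f\in F$ and $\lambda>1$ we have $f=\lambda^{-1}(\lambda f)+(1-\lambda^{-1})0$, so $0,\lambda f\in F$. Hence the convex set $F$ is a cone, and $\operatorname{lin}F=F-F$. Since $k+k'$ is the midpoint of $2k$ and $2k'$, (2) follows.

If $Ax\in F$ with $x\ge0$, then by (2) every column with a positive coefficient lies in $F$. If $k=f-f'\in K$ with $f,f'\in F$, then $k+f'\in F$, so $k\in F$ by (2). This proves (3). $\square$

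The third lemma is the key step.

**Lemma 2.3.** *Every face $F$ of $K$ satisfies $(F^\Delta)^\perp=\operatorname{lin}F$.*

*Proof.* The inclusion $\supseteq$ is clear. The cone $K-F$ is finitely generated, by Lemma 2.2. Its dual consists of the vectors that are nonnegative on $K$ and nonpositive on $F$, so it equals $F^\Delta$. Lemma 2.1, applied to $K-F$, gives $(F^\Delta)^*=K-F$.

Now let $v\in(F^\Delta)^\perp$. Both $v$ and $-v$ lie in $(F^\Delta)^*$, so
$$v=k-f,\qquad -v=k'-f'\qquad(k,k'\in K,\ f,f'\in F).$$
Adding these gives $k+k'=f+f'\in F$. By (2), $k\in F$, and so $v\in\operatorname{lin}F$. $\square$

We turn to the theorem. For $F\triangleleft K$ put
$$C_F:=F-F^\Delta,\qquad Q_F:=P_{\operatorname{lin}F}.$$
If $f\in F$ and $g\in F^\Delta$, then $f-g$ is a decomposition of the form (1), while $Q_Ff=f$ and $Q_Fg=0$. Therefore
$$p_K(f-g)=f=Q_F(f-g),\qquad p_{K^*}(g-f)=g=(I-Q_F)(g-f).\tag{4}$$

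*Proof of part a) in Theorem 1.1:* By Lemma 2.2 there are finitely many faces. We check four properties of the convex cones $C_F$.

*They cover $\mathbb R^m$.* Write $y=k-g$ as in (1), and take the face $F:=K\cap\{g\}^\perp$. Then $k\in F$ and $g\in F^\Delta$.

*They are closed.* The cones $K^*$ and $K=K^{**}$ are closed, and
$$C_F=\{y: Q_Fy\in K,\ Q_Fy-y\in K^*\}.$$
Here $\subseteq$ follows from (4). For $\supseteq$, note that $Q_Fy\in K\cap\operatorname{lin}F=F$ and $Q_Fy-y\in K^*\cap F^\perp=F^\Delta$.

*Their interiors are nonempty.* A vector orthogonal to $C_F$ lies in $F^\perp\cap(F^\Delta)^\perp$, which is $\{0\}$ by Lemma 2.3. So $C_F$ contains a basis of $\mathbb R^m$, and with it the open set of positive combinations of that basis.

*Their interiors are disjoint.* If the interiors of $C_F$ and $C_G$ meet, then by (4) the linear maps $Q_F$ and $Q_G$ agree on a nonempty open set. Hence $Q_F=Q_G$, so $\operatorname{lin}F=\operatorname{lin}G$, and $F=G$ by (3).

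By (4), the matrix $P_F:=Q_F$ represents $p_K$ on $C_F$. No other matrix does, because $C_F$ spans $\mathbb R^m$.

*Proof of part b) in Theorem 1.1:* We have $P_F=P_{\operatorname{lin}F}$ and $\operatorname{lin}F=\operatorname{Im}B$.

*Proof of part c) in Theorem 1.1:* By (3), $F=K\cap\operatorname{Im}P_F$, so $P_F$ determines $F$. If $F_1\subseteq F_2$, then $P_{F_2}-P_{F_1}$ is the orthogonal projection onto $F_1^\perp\cap\operatorname{lin}F_2$, hence positive semidefinite. Conversely, suppose that this difference is positive semidefinite, and let $f\in F_1$. Then
$$\|f-P_{F_2}f\|^2=f^T(I-P_{F_2})f=f^T(P_{F_1}-P_{F_2})f\le0,$$
so $f\in K\cap\operatorname{Im}P_{F_2}=F_2$.

*Proof of part d) in Theorem 1.1:* The three lemmas give
$$(F^\Delta)^\Delta=(F^\Delta)^\perp\cap K^{**}=(\operatorname{lin}F)\cap K=F.$$
Thus $P^*_{F^\Delta}$ is required to represent $p_{K^*}$ on $F^\Delta-F=-C_F$. By (4) the matrix $I-P_F$ does so, and it is the only one because $-C_F$ spans $\mathbb R^m$. Hence $P^*_{F^\Delta}=I-P_F$, and both identities follow. $\square$

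An example shows where finite generation matters. Let
$$K=\{y\in\mathbb R^3:|y_1|+|y_2|\le y_3\},$$
and let $F$ be the ray through $(1,0,1)$. Then $F^\Delta$ is generated by $(-1,1,1)$ and $(-1,-1,1)$. The cone $C_F$ is three-dimensional, and on it $p_K(y)=\tfrac12(y_1+y_3)(1,0,1)$.

The same ray is a face of the circular cone $K=\{y:(y_1^2+y_2^2)^{1/2}\le y_3\}$. Now $F^\Delta$ is the ray through $(-1,0,1)$, and $C_F$ has empty interior. The step that fails is $(F^\Delta)^*=K-F$: the vector $(0,1,0)$ belongs to the left side but not to the right side.

## 3 Remarks on the definitions

Two standard facts are built into the terminology of Theorem 1.1. We prove them for completeness.

The first is the existence of nearest points, which we used for $K$ and for $K-F$. It is usually deduced from the closedness of finitely generated cones. By the norm identity in the proof of Lemma 2.1, it suffices to produce the decomposition (1), and this can be done by linear algebra alone. The induction below follows the pattern of the algebraic proofs of Farkas' lemma [2], [7] and of Murty's scheme for complementarity problems [10].

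**Proposition 3.1.** *For any $a_1,\dots,a_n,y\in\mathbb R^m$ there is a nonnegative combination $k$ of $a_1,\dots,a_n$ such that $g:=k-y$ satisfies $k^Tg=0$ and $a_j^Tg\ge0$ for all $j$.*

*Proof.* For $n=0$ take $k=0$. For $n\ge1$, let $k',g'$ be a solution for $a_1,\dots,a_{n-1},y$. If $a_n^Tg'\ge0$, we are done.

Otherwise let $R$ be the orthogonal projection onto $\{a_n\}^\perp$, and apply the induction hypothesis to $Ra_1,\dots,Ra_{n-1},Ry$. We obtain a nonnegative combination $u$ of $a_1,\dots,a_{n-1}$ and a vector $g=R(u-y)$. Since $Rg=g$, they satisfy
$$u^Tg=0,\qquad a_n^Tg=0,\qquad a_j^Tg\ge0\quad(j<n).$$
Write $g=k-y$, where $k=u+ta_n$ for some real $t$. Then $k^Tg=0$, and it remains to show that $t\ge0$. As $k-k'=g-g'$,
$$0\le(k-k')^T(g-g')=-t\,a_n^Tg'-u^Tg'-k'^Tg\le-t\,a_n^Tg'.$$
Since $a_n^Tg'<0$, this gives $t\ge0$. $\square$

The second fact, noted in [13], explains the name "polyhedral partition". Its proof uses the separation theorem: two convex sets in $\mathbb R^m$ with nonempty disjoint interiors lie in opposite closed half-spaces [12, Theorem 11.3].

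**Proposition 3.2.** *Each member of a polyhedral partition $\{C_i\}$ of $\mathbb R^m$ is a polyhedron.*

*Proof.* Fix $i$. For each $j\ne i$ choose a closed half-space that contains $C_i$ and whose interior misses $C_j$. Let $D\supseteq C_i$ be the intersection of these half-spaces ($D=\mathbb R^m$ if there are none). The interior of $D$ is nonempty and misses every $C_j$ with $j\ne i$, so it lies in $C_i$. Taking closures gives $D=C_i$. $\square$

In particular $K=C_K\cap\operatorname{lin}K$ is a polyhedron. So Weyl's theorem that finitely generated cones are polyhedral, which is an input to the proof in [13], is here a consequence.

## 4 Conclusion

All four parts of Theorem 1.1 follow from the decomposition (1) and the defining property (2) of a face. For the cone $K$, the decomposition gives the covering and the matrices $P_F$. For the cones $K-F$, it gives full-dimensionality and the duality of faces. The interiors of the parts are disjoint because a face can be recovered from its matrix as $K\cap\operatorname{Im}P_F$.
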